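# Optimal Stationarity Guarantees for Nonconvex Policy Optimization over General State and Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** With continuous actions, policy optimization is usually nonconvex even at a single state. For weakly convex action-value functions, Ju and Lan proved that exact policy mirror descent (PMD) becomes nearly stationary at each state, at an iteration that depends on the state. We strengthen this result using the *proximal gap*, which certifies local optimality against simultaneous changes of the policy at all states. For nonsmooth problems with noisy evaluation, a random iterate of PMD has expected proximal gap $O(k^{-1/2})$ at every state, up to the evaluation bias. The bound involves neither the size of the state space nor a distribution mismatch coefficient, and for unbiased evaluation it is optimal in all its parameters. Under exact evaluation, an anchored variant attains $O(k^{-1}\log k)$. We also show that policy dual averaging can fail to approach stationarity, and that restarts repair it. Finally, making all but a fraction $\delta$ of the states $\epsilon$-stationary takes $\Theta(1/(\epsilon\delta))$ oracle rounds. Hence no method in this oracle model has a rate in the supremum norm over general state spaces.

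## 1. Introduction

A Markov decision process (MDP) describes an agent whose actions determine both its present cost and the distribution of its next state. In reinforcement learning, the agent improves its policy from estimates of the action-value function $Q^\pi$. Policy mirror descent (PMD) does so by taking a proximal step on $Q^\pi(s,\cdot)$ at each state $s$. With finitely many actions and randomized policies this function is convex, and PMD converges linearly to an optimal policy [12, 15, 19].

Ju and Lan [11] extended PMD to general state and action spaces and introduced policy dual averaging (PDA). Their main result has two parts. If $Q^\pi(s,\cdot)$ is convex, both methods converge linearly. If it is only weakly convex, then for every $s$, some iteration $\bar k(s)<k$ has advantage $O(1/k)$ at $s$. The subject of this paper is the second part, which has three limitations.

First, the certificate concerns one action at one state. It holds trivially at a state where the action has no effect, however poor the later decisions are. The index $\bar k(s)$ also varies with $s$, an issue raised in [11].

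Second, the bounds for noisy evaluation [11, Theorems 3.9 and 4.8] do not imply stationarity. The estimate $\tilde Q\equiv0$ satisfies their hypotheses and, without a regularizer, never moves the policy. An obstacle noted in [11] is that the visitation measure of the new policy depends on the noise that produced it.

Third, [11] leaves open whether PDA approaches stationary points, and how to treat nondifferentiable problems. The latest analysis known to us [9, Theorem 2] adds actor errors but keeps the same criterion and the state-dependent index.

Our contribution has three aspects. Each uses the optimal value $U_\lambda^\pi$ of an auxiliary MDP in which every departure from $\pi$ is charged $\lambda$ times a Bregman distance. We call $G_\lambda^\pi=V^\pi-U_\lambda^\pi$ the proximal gap. It dominates the usual one-state stationarity measure.

The first aspect concerns PMD. Our main result, Theorem 3.4, shows that a uniformly random iterate $\pi_R$ of stochastic PMD satisfies
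$$
\sup_{s\in\mathcal S}\mathbb E\,G_\lambda^{\pi_R}(s)\le M\sqrt{\frac{2\bar\Delta}{(1-\gamma)\lambda k}}+\frac{\varsigma}{1-\gamma}.
$$
Here $\gamma$ is the discount factor, $\bar\Delta$ bounds the initial optimality gap, $M^2$ bounds the second moment of the critic's slope, and $\varsigma$ bounds its bias. No smoothness, mini-batching or ergodicity is needed. Proposition 5.2 matches the first term up to an absolute constant. We also obtain a faster rate under exact evaluation, and global convergence when convexity is replaced by gradient dominance.

The second aspect concerns PDA. We give a one-state problem on which it fails for every parameter choice allowed in [11]. We then show that a restarted version has rate $\tilde O(1/k+\sigma/\sqrt k)$, where $\sigma$ measures only the evaluation error.

The third aspect settles the question of the state-dependent index. In a model with exact proximal oracles, making the one-state gap at most $\epsilon$ at all states takes $\tilde\Theta(|\mathcal S|/\epsilon)$ rounds, even when all states are queried in parallel.

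Several ideas come from earlier work. Davis and Drusvyatskiy [5] introduced the Moreau envelope as a potential for stochastic weakly convex minimization, and Bregman versions appear in [6, 7, 20]. With one state, the proof of Theorem 3.4 reduces to their argument. Envelopes have been applied to tabular MDPs [7, 17], using curvature of the whole objective in a fixed geometry on policies. Norms weighted by visitation measures appear in the smooth analysis of [16], and regularized Bellman operators in [10]. What is new here is the use of the fixed point of such an operator as the potential. Our lower bounds build on the chain constructions of [1, 4, 18], and add a mechanism that passes the chain from state to state.

Section 2 introduces the problem and the proximal gap. Sections 3 and 4 treat PMD and PDA, Section 5 proves the lower bounds, and Section 6 concludes.

### 1.1. Notation and Terminology

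The action space $\mathcal A$ is a nonempty closed convex subset of a finite-dimensional normed space. For a differentiable, 1-strongly convex function $\omega$ on $\mathcal A$, let
$$D(a,a')=\omega(a')-\omega(a)-\langle\nabla\omega(a),a'-a\rangle\ge\tfrac12\|a-a'\|^2 .$$
The *Euclidean case* means that the norm comes from an inner product and $\omega=\|\cdot\|^2/2$. For $\mu\ge0$, a function $f$ is *$\mu$-weakly convex* if $f+\mu\omega$ is convex and lower semicontinuous.

We use the standard three-point inequality (see [14, Lemma 3.5]). If $f-\nu\omega$ is convex for some $\nu\ge 0$, and $a^+$ minimizes $f$ over $\mathcal A$, then
$$f(a^+)+\nu D(a^+,a)\le f(a),\qquad\forall a\in\mathcal A.\tag{1.1}$$
Inequalities between functions are pointwise.

## 2. Problem of Interest

### 2.1. Markov Decision Processes

Consider an MDP $(\mathcal S,\mathcal A,\mathcal P,c,\gamma)$ with a Borel state space, a Borel transition kernel and $\gamma\in[0,1)$. The cost $c$ is Borel, takes values in an interval of length $\bar c$, and includes any regularizer. Put $\bar V=\bar c/(1-\gamma)$ and $\mathcal Pv(s,a)=\int v(s')\,\mathcal P(ds'|s,a)$.

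A policy is a Borel map $\pi:\mathcal S\to\mathcal A$. Its value, action-value and advantage functions are
$$V^\pi(s)=\mathbb E_s^\pi\sum_{t\ge0}\gamma^tc(s_t,\pi(s_t)),\qquad Q^\pi=c+\gamma\mathcal PV^\pi,\qquad\psi^\pi(s,a)=Q^\pi(s,a)-V^\pi(s).$$
Let $V^*$ be the optimal value function. We write $\Delta(s)$ for the optimality gap at $s$ of the policy from which a method starts, and fix $\bar\Delta>0$ with $\Delta\le\bar\Delta$.

### 2.2. Performance Difference and Proximal Gap

The performance difference identity ([13], [11, Lemma 2.1]) states that
$$V^{\pi'}(s)-V^\pi(s)=\mathbb E_s^{\pi'}\sum_{t\ge0}\gamma^t\psi^\pi(s_t,\pi'(s_t)).$$
Separating the term $t=0$ gives the following.

**Lemma 2.1.** *If $\psi^\pi(q,\pi'(q))\le e$ for all $q\in\mathcal S$, then for every $s$,*
$$V^{\pi'}(s)-V^\pi(s)\le\psi^\pi(s,\pi'(s))+\frac{\gamma e}{1-\gamma}.$$

For a policy $\pi$ and $\lambda\ge0$, define
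$$(\mathcal T_\lambda^\pi v)(s)=\inf_{a\in\mathcal A}\{c(s,a)+\lambda D(\pi(s),a)+\gamma\mathcal Pv(s,a)\}.$$
This operator is monotone, preserves boundedness, and satisfies $\mathcal T_\lambda^\pi(v+r)=\mathcal T_\lambda^\pi v+\gamma r$ for constants $r$.

Lower semianalytic functions are universally measurable. They are preserved by sums, pointwise limits, partial minimization and integration against Borel kernels [2, Lemma 7.30, Propositions 7.47 and 7.48]. Thus $\mathcal T_\lambda^\pi$ is a $\gamma$-contraction on the bounded lower semianalytic functions. We denote its fixed point by $U_\lambda^\pi$. If $\pi$ is also a Borel function of random samples, the same facts make $U^\pi_\lambda$ jointly lower semianalytic. This justifies the uses of Fubini's theorem below.

For $\lambda=0$ we recover the Bellman operator $\mathcal T_0$ and $V^*$. Define the *proximal gap* and the *one-state gap* by
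$$G_\lambda^\pi=V^\pi-U_\lambda^\pi,\qquad g_\lambda^\pi(s)=(V^\pi-\mathcal T_\lambda^\pi V^\pi)(s)=\sup_{a\in\mathcal A}\{-\psi^\pi(s,a)-\lambda D(\pi(s),a)\}.$$
The function $g_0^\pi$ is the advantage gap of [12].

**Lemma 2.2.** *If $v$ is bounded and universally measurable, and $v\le\mathcal T_\lambda^\pi v+e$ for a constant $e$, then $v\le U_\lambda^\pi+e/(1-\gamma)$.*

*Proof.* Let $r=\sup_s(v-U_\lambda^\pi)(s)$. Then $v\le\mathcal T_\lambda^\pi(U_\lambda^\pi+r)+e=U_\lambda^\pi+\gamma r+e$, so $r\le\gamma r+e$. ∎

**Lemma 2.3.** *For every policy $\pi$ and state $s$, the following hold.*

*a) $0\le g_\lambda^\pi\le G_\lambda^\pi\le V^\pi-V^*$.*

*b) For every policy $\pi'$,*
$$V^\pi(s)\le V^{\pi'}(s)+\lambda\,\mathbb E_s^{\pi'}\sum_{t\ge0}\gamma^tD(\pi(s_t),\pi'(s_t))+G_\lambda^\pi(s).$$

*c) In the Euclidean case, let $Q^\pi(s,\cdot)$ be $\mu$-weakly convex and let $\lambda>\mu$. Then there is $a^+\in\mathcal A$ with*
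$$\|a^+-\pi(s)\|^2\le\frac{2g_\lambda^\pi(s)}{\lambda-\mu},\qquad\lambda(\pi(s)-a^+)\in\partial\big(Q^\pi(s,\cdot)+\iota_{\mathcal A}\big)(a^+),$$
*where $\iota_{\mathcal A}$ is the convex indicator of $\mathcal A$.*

*Proof.* The choice $a=\pi(s)$ shows that $\mathcal T_\lambda^\pi V^\pi\le V^\pi$. Hence the iterates $(\mathcal T_\lambda^\pi)^jV^\pi$ decrease to $U_\lambda^\pi$. Also $V^*\le\mathcal T_\lambda^\pi V^*$, so $V^*\le U_\lambda^\pi$ by Lemma 2.2. This proves a).

For b), choose $a=\pi'(s)$ in the fixed-point equation and iterate. For c), let $a^+$ attain the supremum defining $g_\lambda^\pi(s)$. Then use its optimality condition and (1.1) with $a=\pi(s)$. ∎

By c), $G_\lambda^\pi(s)\le\epsilon^2$ implies $O(\epsilon)$-stationarity at $s$ in the nonsmooth sense of [5]. Part b) says more. No change of policy, at any collection of states, improves $V^\pi(s)$ by more than $\epsilon^2$ plus the accumulated Bregman penalty.

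## 3. Policy Mirror Descent

### 3.1. The Generic Algorithmic Scheme

Suppose that evaluation is exact and that every $Q^\pi(s,\cdot)$ is $\mu$-weakly convex. This is the setting of [11, Theorem 3.4], with $\mu=|\mu_d|$. The following method holds the prox-center fixed for $J$ steps. For $J=1$ it is PMD with stepsize $1/\lambda$.

**Algorithm 1 (anchored PMD).** Input: $\bar\pi_0$, $\lambda>\mu$ and $J\ge1$. For $i=0,1,\dots$:

1. Set $\pi_0=\bar\pi_i$.
2. For $j=0,\dots,J-1$ and each $s$, let
$$a_j(s)=\arg\min_{a\in\mathcal A}\{\psi^{\pi_j}(s,a)+\lambda D(\bar\pi_i(s),a)\}.$$
Set $\pi_{j+1}(s)=a_j(s)$ if $\psi^{\pi_j}(s,a_j(s))\le0$, and $\pi_{j+1}(s)=\pi_j(s)$ otherwise.
3. Set $\bar\pi_{i+1}=\pi_J$.

**Theorem 3.1.** *For every $s\in\mathcal S$ and $n\ge1$,*
$$\sum_{i<n}g_\lambda^{\bar\pi_i}(s)\le\Delta(s),\qquad\frac1n\sum_{i<n}G_\lambda^{\bar\pi_i}(s)\le\frac{\Delta(s)}n+\gamma^J\bar\Delta.\tag{3.1}$$

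*Proof.* Fix $i$ and write $\mathcal T=\mathcal T_\lambda^{\bar\pi_i}$. We have $\psi^{\pi_j}(s,\pi_{j+1}(s))=\min\{0,\psi^{\pi_j}(s,a_j(s))\}$. Lemma 2.1 with $e=0$ gives $V^{\pi_{j+1}}\le V^{\pi_j}$ and
$$V^{\pi_{j+1}}(s)\le Q^{\pi_j}(s,a_j(s))\le(\mathcal TV^{\pi_j})(s).$$
Therefore $V^{\bar\pi_{i+1}}\le V^{\pi_1}\le V^{\bar\pi_i}-g_\lambda^{\bar\pi_i}$. Since $0\le G^{\bar\pi_i}_\lambda\le\bar\Delta$, contraction also gives
$$V^{\bar\pi_{i+1}}\le\mathcal T^JV^{\bar\pi_i}\le U_\lambda^{\bar\pi_i}+\gamma^J\bar\Delta=V^{\bar\pi_i}-G_\lambda^{\bar\pi_i}+\gamma^J\bar\Delta.$$
Sum both inequalities over $i$. ∎

For $n\ge2$, take $J=\lceil(1-\gamma)^{-1}\log n\rceil$ and $k=nJ$. A uniformly random anchor then has expected proximal gap $O\big(\bar\Delta\log k/((1-\gamma)k)\big)$ at every state.

For $J=1$, the first bound in (3.1) is implicit in the proof of [11, Theorem 3.4]. However, the method of that theorem has no dimension-free rate for the proximal gap.

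**Proposition 3.2.** *Take the Euclidean case with $\gamma=1/2$, $\mu=1$ and $\lambda=2$. For every $k$ there are an MDP with $|c|\le32$, an initial policy and a state $s_0$ for which PMD with stepsize $1/(2\mu)$ satisfies*
$$g_2^{\pi_t}(s_0)=0,\qquad G_2^{\pi_t}(s_0)\ge2^{-10},\qquad 0\le t<k.$$

*Proof.* Actions are triples $(p,u,v)$ with $p\in\mathbb R_+^k$, $\sum_ip_i\le1$, $u\in[0,8]$ and $v\in[0,1]$. The states are listed below, with $0\le i<k$. All unlisted probability goes to an absorbing state of zero cost. Unlisted action coordinates are irrelevant and never move.

| State | Cost | Transition | Initial action |
|---|---|---|---|
| $w_i$ | $-u^2/2$ | none | $u=8\cdot2^{-i}$ |
| $y_i$ | $8v$ | to $w_i$ with probability $v$ | $v=0$ |
| $x_i$ | $-v^2/2$ | to $y_i$ with probability $(1-v)/4$ | $v=2^{-i-1}$ |
| $s_0$ | $\sum_ip_i/4$ | to $x_i$ with probability $p_i$ | $p=0$ |

The transitions are affine, so every $Q^\pi(s,\cdot)$ is 1-weakly convex.

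A step on $-u^2/2$ doubles $u$ until it reaches its upper bound. Thus $V^{\pi_t}(w_i)\ge-8$ for $t<i$, and $V^{\pi_t}(w_i)=-32$ for $t\ge i$. At $y_i$, the slope of $Q^{\pi_t}$ is accordingly at least $4$ for $t<i$ and equals $-8$ for $t\ge i$. So $V^{\pi_t}(y_i)=0$ for $t\le i$, and $V^{\pi_t}(y_i)=-8$ afterwards.

At $x_i$, the action doubles to $1/2$ at time $i$ and to $1$ at time $i+1$. From then on $Q^{\pi_t}(x_i,\cdot)=-v^2/2+v-1$, whose derivative vanishes at $1$. Hence $V^{\pi_t}(x_i)\ge-1/2$ for all $t$. The function $Q^{\pi_t}(s_0,\cdot)$ is therefore linear with nonnegative coefficients. So $p$ stays at $0$, and $V^{\pi_t}(s_0)=g_2^{\pi_t}(s_0)=0$.

Now let $U=U_2^{\pi_i}$, so that $U(w_i)\le-32$. In the fixed-point equation, choose $v=1$ at $y_i$, $v=0$ at $x_i$, and $p=e_i/32$ at $s_0$. This gives in turn $U(y_i)\le-7$, $U(x_i)\le-5/8$ and $U(s_0)\le-2^{-10}$. ∎

### 3.2. Function Approximation in PMD

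At iteration $t$, samples $\xi_t$ produce a critic $\tilde Q_t$, which is Borel in the samples, the state and the action. Put $\tilde\psi_t(s,a)=\tilde Q_t(s,a)-\tilde Q_t(s,\pi_t(s))$. We analyze the ordinary PMD update
$$\pi_{t+1}(s)=\arg\min_{a\in\mathcal A}\Big\{\tilde\psi_t(s,a)+\frac1{\eta_t}D(\pi_t(s),a)\Big\}.\tag{3.2}$$
The scheme in [11] also approximates $\nabla\omega(\pi_t(s))/\eta_t$. That error is linear in $a$ and can be included in $\tilde Q_t$.

Let $\mathbb E_t$ denote integration over $\xi_t$ with the past fixed. For every past, state and action, we assume
$$\tilde\psi_t(s,\cdot)\text{ is }\mu\text{-weakly convex},\tag{3.3}$$
$$\mathbb E_t\tilde\psi_t(s,a)\le\psi^{\pi_t}(s,a)+\tau D(\pi_t(s),a)+\varsigma,\tag{3.4}$$
$$\tilde\psi_t(s,a)\ge-M_t(s)\|a-\pi_t(s)\|,\qquad\mathbb E_tM_t(s)^2\le M^2,\tag{3.5}$$
where $\tau,\varsigma\ge0$ and $M>0$.

These are statewise versions of the model conditions in [5]. They cover a Lipschitz, weakly convex estimate of $Q^{\pi_t}$ with bias at most $\varsigma/2$, for which $\tau=0$. They also cover a linear critic built from an unbiased subgradient of a $\tau$-weakly convex $Q^{\pi_t}(s,\cdot)$, for which $\mu=0$. Errors at different states may be arbitrarily dependent, and $\sup_sM_t(s)$ may be infinite. The example $\tilde Q\equiv0$ shows that some condition on the bias is necessary.

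The next result is the key recursion. Its proof uses no visitation measure, which removes the obstacle described in Section 1.

**Proposition 3.3.** *Assume (3.3)–(3.5). Let $\lambda>0$ satisfy $\lambda\ge\mu+\tau$, and let $1/\eta_t=\mu+b_t$ with $b_t>0$. Then*
$$G_\lambda^{\pi_t}\le\frac{b_t}\lambda\big(U_\lambda^{\pi_t}-\mathbb E_tU_\lambda^{\pi_{t+1}}\big)+\frac{e_t}{1-\gamma},\qquad e_t:=\frac{M^2}{2b_t}+\varsigma.\tag{3.6}$$

*Proof.* By (1.1), for all $s$ and $a$,
$$\tilde\psi_t(s,\pi_{t+1}(s))+\tfrac1{\eta_t}D(\pi_t(s),\pi_{t+1}(s))+b_tD(\pi_{t+1}(s),a)\le\tilde\psi_t(s,a)+(\mu+b_t)D(\pi_t(s),a).$$
By (3.5) and Young's inequality, the first two terms sum to at least $-M_t(s)^2/(2b_t)$. Take expectations, apply (3.4) and $\mu+\tau\le\lambda$, and multiply by $\alpha=\lambda/b_t$. This gives
$$\lambda\,\mathbb E_tD(\pi_{t+1}(s),a)\le\alpha\psi^{\pi_t}(s,a)+(1+\alpha)\lambda D(\pi_t(s),a)+\alpha e_t.\tag{3.7}$$

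Let $\bar U=\mathbb E_tU_\lambda^{\pi_{t+1}}$. Insert a fixed action $a$ in the fixed-point equation for $U_\lambda^{\pi_{t+1}}$ and take expectations:
$$\bar U(s)\le c(s,a)+\lambda\,\mathbb E_tD(\pi_{t+1}(s),a)+\gamma\mathcal P\bar U(s,a).$$
Substituting (3.7) and the definition of $\psi^{\pi_t}$, we obtain
$$(\bar U+\alpha V^{\pi_t})(s)\le(1+\alpha)\big[c(s,a)+\lambda D(\pi_t(s),a)\big]+\gamma\mathcal P(\bar U+\alpha V^{\pi_t})(s,a)+\alpha e_t.$$
Since $a$ is arbitrary, $W=(\bar U+\alpha V^{\pi_t})/(1+\alpha)$ satisfies $W\le\mathcal T_\lambda^{\pi_t}W+\alpha e_t/(1+\alpha)$. Lemma 2.2 yields
$$\bar U+\alpha V^{\pi_t}\le(1+\alpha)U_\lambda^{\pi_t}+\frac{\alpha e_t}{1-\gamma},$$
which rearranges to (3.6). ∎

**Theorem 3.4.** *Under the assumptions of Proposition 3.3, let $R$ be uniform on $\{0,\dots,k-1\}$ and independent of the samples. The following hold for every $s\in\mathcal S$.*

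*a) If $b_t=b$, then*
$$\mathbb E\,G_\lambda^{\pi_R}(s)\le\frac{b\,\Delta(s)}{\lambda k}+\frac{M^2}{2b(1-\gamma)}+\frac\varsigma{1-\gamma}.\tag{3.8}$$
*In particular, $b=M\sqrt{\lambda k/(2(1-\gamma)\bar\Delta)}$ gives*
$$\mathbb E\,G_\lambda^{\pi_R}(s)\le M\sqrt{\frac{2\bar\Delta}{(1-\gamma)\lambda k}}+\frac\varsigma{1-\gamma}.\tag{3.9}$$

*b) If $b_t=b\sqrt{t+1}$, then for all $k\ge1$,*
$$\mathbb E\,G_\lambda^{\pi_R}(s)\le\frac1{\sqrt k}\Big(\frac{b\bar V}\lambda+\frac{M^2}{b(1-\gamma)}\Big)+\frac\varsigma{1-\gamma}.$$

*Proof.* Let $u_t=\mathbb EU_\lambda^{\pi_t}(s)-V^*(s)$. By Lemma 2.3, $0\le u_t\le\bar V$ and $u_0\le\Delta(s)$. Take expectations in (3.6) and sum over $t<k$.

In case a), $\sum_tb_t(u_t-u_{t+1})\le b\Delta(s)$. In case b), summation by parts bounds this sum by $b_{k-1}\bar V$, and $\sum_{t<k}(t+1)^{-1/2}\le2\sqrt k$. ∎

The same index $R$ serves every state, so the bounds may be integrated against any initial distribution. Unlike the stochastic nonconvex results of [9, 11], part b) does not require $k$ to be fixed in advance.

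### 3.3. Global Convergence without Convexity

A common index also lets us pass from local to global optimality. Suppose that for some $C\ge1$ and $\vartheta\in(0,1]$,
$$g_0^\pi(s)\le C\,[g_\lambda^\pi(s)]^\vartheta\qquad\text{for all }\pi\text{ and }s.\tag{3.10}$$
This is gradient dominance of the one-step problem, in the spirit of [3].

For example, it holds in the Euclidean case under hidden convexity [8]. Let $Q^\pi(s,\cdot)=H\circ\Phi$, where $\Phi(\mathcal A)$ is convex, $H$ is $\nu$-strongly convex, and $\|a-a'\|\le\|\Phi(a)-\Phi(a')\|$. Moving a fraction $\nu/(\nu+\lambda)$ of the way from $\Phi(\pi(s))$ to $\Phi(a)$ gives (3.10) with $\vartheta=1$ and $C=1+\lambda/\nu$.

**Corollary 3.5.** *Assume (3.10).*

*a) If $\vartheta=1$, then Algorithm 1 satisfies $\|V^{\bar\pi_n}-V^*\|_\infty\le\big(1-\frac{1-\gamma}C\big)^n\bar\Delta$.*

*b) Under the assumptions of Theorem 3.4 with $\varsigma=0$, let $0<\epsilon<\bar\Delta$. Restarting (3.2) produces a policy $\hat\pi$ with $\sup_s\mathbb E[V^{\hat\pi}(s)-V^*(s)]\le\epsilon$, using a number of iterations at most*
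$$\frac{4M^2\epsilon}{(1-\gamma)\lambda}\Big(\frac{2C}{(1-\gamma)\epsilon}\Big)^{2/\vartheta}+\Big\lceil\log_2\frac{\bar\Delta}\epsilon\Big\rceil .$$

*Proof.* For a), the proof of Theorem 3.1 and (3.10) give
$$V^{\bar\pi_{i+1}}\le(1-1/C)V^{\bar\pi_i}+\mathcal T_0V^{\bar\pi_i}/C.$$
The claim follows because $\mathcal T_0$ is a contraction.

For b), suppose a stage starts from a random policy whose expected optimality gap is at most $d$ at every state. Run
$$k=\Big\lceil\frac{2M^2d}{(1-\gamma)\lambda}\Big(\frac{2C}{(1-\gamma)d}\Big)^{2/\vartheta}\Big\rceil$$
iterations, choosing $b$ as for (3.9) with $d$ in place of $\bar\Delta$. Since (3.8) is affine in $\Delta(s)$, it gives $\mathbb Eg_\lambda^{\pi_R}\le((1-\gamma)d/(2C))^{1/\vartheta}$. By (3.10) and Jensen's inequality, $\mathbb Eg_0^{\pi_R}\le(1-\gamma)d/2$.

Thus $v=\mathbb EV^{\pi_R}$ satisfies $v\le\mathcal T_0v+(1-\gamma)d/2$, and Lemma 2.2 gives $v-V^*\le d/2$. Restart from $\pi_R$, using $d=\bar\Delta,\bar\Delta/2,\dots$ while $d>\epsilon$. Before rounding, the stage lengths at least double each time, which gives the stated total. ∎

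For $\vartheta=1$, this extends the linear rate and the stochastic $O(1/k)$ rate of [11] to nonconvex action-value functions. The guarantees hold at every state and involve no concentrability coefficient.

## 4. Policy Dual Averaging

### 4.1. The Generic Algorithmic Scheme

The exact PDA method of [11] uses weights $\beta_j>0$ and sets
$$\pi_{t+1}(s)=\arg\min_{a\in\mathcal A}\Big\{\sum_{j\le t}\beta_j\psi^{\pi_j}(s,a)+\lambda_tD(\pi_0(s),a)\Big\}.$$
To make the subproblem convex, it requires $\lambda_t\ge\mu\sum_{j\le t}\beta_j$. This requirement can prevent convergence to stationarity.

**Proposition 4.1.** *Consider one state, with $\mathcal A=[0,1]$, $\omega(a)=a^2/2$, $\pi_0=0$ and*
$$c(a)=-\tfrac14a-\tfrac12\max\{a-\tfrac12,0\}^2,$$
*so that $\mu=1$. Whenever $\lambda_t\ge\sum_{j\le t}\beta_j$ for all $t$, every PDA iterate has $c'(\pi_t)=-1/4$ and $g_2^{\pi_t}\ge1/64$.*

*Proof.* Each $\psi^\pi$ equals $c$ plus a constant. Hence $\pi_{t+1}=\sum_{j\le t}\beta_j/(4\lambda_t)\le1/4$. Take $a=\pi_t+1/8$ in the definition of $g_2^{\pi_t}$. ∎

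This answers negatively the question raised after Theorems 4.5 and 4.8 of [11].

### 4.2. Function Approximation in PDA

The remedy is to move the prox-center from time to time. Fix integers $N\ge1/(1-\gamma)$ and $\ell\ge2$, and put
$$J=N\ell,\qquad\beta_j=\frac{2^{j/N}(2^{1/N}-1)}{2^\ell-1},\quad0\le j<J.$$
These weights sum to one.

**Algorithm 2 (restarted PDA).** Input: $\bar\pi_0$ and $\lambda>0$. For $i=0,1,\dots$:

1. Set $\pi_0=\bar\pi_i$.
2. For $j=0,\dots,J-1$, obtain a critic for $\pi_j$ and let $\pi_{j+1}(s)$ minimize
$$\Psi_j(s,a)=\sum_{t\le j}\beta_t\tilde\psi_t(s,a)+\frac\lambda3D(\pi_0(s),a).$$
3. Independently of the samples, set $\bar\pi_{i+1}=\pi_{j+1}$ with probability $\beta_j$.

In place of (3.5), we assume that for all $s$ and $a$,
$$|\tilde\psi_t(s,a)-\psi^{\pi_t}(s,a)|\le\sigma_t\|a-\pi_t(s)\|,\qquad\mathbb E_t\sigma_t^2\le\sigma^2.\tag{4.1}$$
The hypotheses of [11, Theorem 4.8] imply (4.1) with $\sigma=M_Q+M_{\tilde Q}$. Under (4.1), $Q^\pi$ itself need not be Lipschitz, and exact evaluation corresponds to $\sigma=0$.

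**Theorem 4.2.** *Assume (3.3), (3.4) with $\tau=0$, and (4.1). If $\lambda\ge6\mu$, then for every $s$ and $n\ge1$,*
$$\frac1n\sum_{i<n}\mathbb E\,G_\lambda^{\bar\pi_i}(s)\le\frac{\Delta(s)}n+(\gamma^N+2^{2-\ell})\bar V+\frac{4\sigma^2}{(1-\gamma)^2\lambda N}+\frac\varsigma{1-\gamma}.$$

*Proof.* Condition on the start of epoch $i$. Let $\Psi_j^*(s)=\min_a\Psi_j(s,a)$, with $\Psi_{-1}^*=0$, and let $d_j=\|\pi_{j+1}(s)-\pi_j(s)\|$.

Since $\tilde\psi_j(s,\pi_j(s))=0$, we have $\Psi_j^*\le\Psi_{j-1}^*$. Also $\Psi_{j-1}(s,\cdot)-\lambda\omega/6$ is convex. Hence (1.1) and (4.1) give
$$0\ge\Psi_j^*(s)-\Psi_{j-1}^*(s)\ge\beta_j\psi^{\pi_j}(s,\pi_{j+1}(s))-\beta_j\sigma_jd_j+\frac\lambda{12}d_j^2.$$
In particular $d_j$ is square integrable, so the expectations below exist. With $e_j=3\beta_j\sigma_j^2/\lambda$, Young's inequality yields
$$\psi^{\pi_j}(s,\pi_{j+1}(s))\le\frac{\Psi_j^*(s)-\Psi_{j-1}^*(s)}{\beta_j}+e_j\le e_j,\qquad\forall s.$$
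Lemma 2.1 therefore gives
$$\beta_j(V^{\pi_{j+1}}-V^{\pi_j})\le\Psi_j^*-\Psi_{j-1}^*+\frac{\beta_je_j}{1-\gamma}.\tag{4.2}$$

Since $2^{1/N}-1\le1/N$, we have $\beta_j\le4/(3N)$. Put
$$v_j=\mathbb EV^{\pi_j},\qquad B_r=\sum_{j<r}\beta_j,\qquad w_r=\frac1{B_r}\sum_{j<r}\beta_jv_{j+1},\qquad e=\varsigma+\frac{4\sigma^2}{(1-\gamma)\lambda N}.$$
Sum (4.2) over $j<r$, use $\Psi_{r-1}^*(s)\le\Psi_{r-1}(s,a)$, and take expectations using (3.4). For all $s$ and $a$, this gives
$$w_r(s)\le c(s,a)+\frac\lambda{3B_r}D(\pi_0(s),a)+\gamma\mathcal P\Big(\frac1{B_r}\sum_{j<r}\beta_jv_j\Big)(s,a)+e.$$

Now let $J-N<r\le J$. Then $B_r\ge(2^{\ell-1}-1)/(2^\ell-1)\ge1/3$, and $\beta_0/B_r\le2^{2-\ell}/N$. Because the weights are geometric,
$$\frac1{B_r}\sum_{j<r}\beta_jv_j=\frac{\beta_0}{B_r}v_0+\Big(1-\frac{\beta_0}{B_r}\Big)w_{r-1}\le w_{r-1}+\frac{2^{2-\ell}\bar V}N.$$
Hence $w_r\le\mathcal T_\lambda^{\bar\pi_i}w_{r-1}+e+2^{2-\ell}\bar V/N$. Apply this $N$ times, starting from $w_{J-N}\le U_\lambda^{\bar\pi_i}+\bar V$. Since $N(1-\gamma)\ge1$,
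$$\mathbb EV^{\bar\pi_{i+1}}=w_J\le V^{\bar\pi_i}-G_\lambda^{\bar\pi_i}+(\gamma^N+2^{2-\ell})\bar V+\frac e{1-\gamma}.$$
Take total expectations and sum over $i<n$. ∎

Consequently, for $\epsilon\le\bar\Delta$, a random anchor has expected proximal gap at most $\epsilon+\varsigma/(1-\gamma)$ at every state after
$$\tilde O\Big(\frac{\bar\Delta}{(1-\gamma)\epsilon}+\frac{\sigma^2\bar\Delta}{(1-\gamma)^2\lambda\epsilon^2}\Big)$$
evaluations. Here $\tilde O$ hides at most two factors of $\log(2\bar V/\epsilon)$.

## 5. Lower Complexity Bounds

Both lower bounds use one family of functions, modeled on [1, 4]. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\phi(u,v)=\chi(u)(1+v)/2$. Let $K\ge1$ be an absolute constant bounding the norms of the gradient and Hessian of $\phi$ on $[-1,1]^2$.

Given positive integers $T$ and $m$, an action is $a=(a_0,\dots,a_{2T})$ with blocks $a_t\in[-1,1]^m$. We use the Euclidean case with $\|a\|^2=(mT)^{-1}\sum_t\|a_t\|_2^2$. For *keys* $z_t\in\{\pm1\}^m$, define
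$$u_t(a)=\frac{a_t^\top z_t}m,\qquad F_L(a)=-\frac1T\sum_{t=1}^L\phi(u_{t-1}(a),u_t(a)),\qquad0\le L\le2T.$$
In the *unlocked* version, $u_0$ is replaced by the constant $1$.

**Lemma 5.1.** *Both versions have the following properties.*

*a) Each $u_t$ is $\sqrt T$-Lipschitz, and $F_L-F_{L-1}$ is $K/\sqrt T$-Lipschitz. Both $F_L$ and $\nabla F_L$ are $2K$-Lipschitz.*

*b) If $L'\le L$ and $u_t(a)<1/4$ for $L'\le t<L$, then $F_L=F_{L'}$ near $a$.*

*c) For $\theta\in[0,1]$, obtain $a'$ from $a$ by replacing $a_t$ with $a_t+\theta(z_t-a_t)$. Then $D(a,a')\le2\theta^2/T$ and $F_L(a')\le F_L(a)$. If moreover $1\le t\le L$ and $u_{t-1}(a)\ge1/2>u_t(a)$, then $F_L(a')\le F_L(a)-\theta/(4T)$.*

*Proof.* The derivatives $\dot u_t$ in a direction $d$ satisfy $\sum_t\dot u_t^2\le T\|d\|^2$. The first and second directional derivatives of $\phi(u_{t-1},u_t)$ are bounded in absolute value by $K(\dot u_{t-1}^2+\dot u_t^2)^{1/2}$ and $K(\dot u_{t-1}^2+\dot u_t^2)$. Summation and the Cauchy–Schwarz inequality give a).

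In b), each omitted term has a factor $\chi(u_t)$ that vanishes near $a$. In c), $u_t$ increases by $\theta(1-u_t)$, and $\phi$ is nondecreasing in each argument. In the last case, the $t$-th term $\phi(u_{t-1},u_t)$ increases by at least $\theta/4$. ∎

If $z_t$ is uniform and independent of $a$, Hoeffding's inequality gives, for $x>0$,
$$\Pr\{u_t(a)\ge x\}\le e^{-mx^2/2}.\tag{5.1}$$

### 5.1. Stochastic Policy Evaluation

We first adapt the method of [1] to bounded costs and to the proximal gap.

**Proposition 5.2.** *Suppose $4K\le M^2/((1-\gamma)\lambda\bar\Delta)\le k$. Consider any randomized algorithm that learns about the cost only through $k$ critics, evaluated at policies of its choice. There is a one-state MDP with $V^\pi-V^*\le\bar\Delta$ for all $\pi$, with linear critics satisfying (3.3)–(3.5) for $\mu=\varsigma=0$ and $\tau=\lambda$, on which the output $\hat\pi$ satisfies*
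$$\mathbb E\,G_\lambda^{\hat\pi}\ge c_0M\sqrt{\frac{\bar\Delta}{(1-\gamma)\lambda k}}.$$
*Here $c_0>0$ is an absolute constant.*

*Proof.* Rescale the cost and the norm so that $(1-\gamma)\bar\Delta=1$ and $\lambda=2K$. The hypothesis becomes $8K^2\le M^2\le2Kk$. Put $T=\lceil K\sqrt{8k}/M\rceil$ and $p=T/(4k)$. Then $p\le1$ and $T\le2K\sqrt{8k}/M$. Let the cost be the unlocked $F_T$, with independent uniform keys.

At a query $a$, let $t\le T$ be the largest index with $u_t(a)\ge1/4$. The critic has slope
$$\nabla F_t(a)+\frac\zeta p\big[\nabla F_{\min\{t+1,T\}}(a)-\nabla F_t(a)\big],$$
where $\zeta$ is a fresh Bernoulli variable with mean $p$. By Lemma 5.1, this slope has mean $\nabla F_T(a)$ and second moment at most $4K^2+K^2/(Tp)\le M^2$. Thus (3.3)–(3.5) hold.

Condition on the algorithm's random seed and on all the Bernoulli variables. Let $N_r$ count the ones among the first $r$. In an auxiliary run, answer query $r$ by the same formula, but choose $t$ only among indices at most $N_{r-1}$. The first $r$ answers then depend only on keys with index at most $N_r$.

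Regard the output as query $k+1$. By (5.1), except with probability $(k+1)Te^{-m/32}$, every query $r$ of the auxiliary run has $u_i<1/4$ for $N_{r-1}<i\le T$. On this event the true and auxiliary runs coincide. Choose $m$ so that the exceptional probability is at most $1/4$.

Markov's inequality gives $\Pr\{N_k\ge T\}\le1/4$. Hence $u_T(\hat\pi)<1/4$ with probability at least $1/2$. In that case some $t$ has $u_{t-1}\ge1/2>u_t$, and Lemma 5.1c) with $\theta=1/(16\lambda)$ gives $g_\lambda^{\hat\pi}\ge1/(128\lambda T)$.

With one state, $G_\lambda^\pi=g_\lambda^\pi/(1-\gamma)$. So $\mathbb EG_\lambda^{\hat\pi}\ge[512KT(1-\gamma)]^{-1}$ for some fixed choice of keys. The upper bound on $T$ completes the proof. ∎

### 5.2. Stationarity at All States Simultaneously

We now give the algorithm exact information. It knows $\mathcal S$, $\mathcal A$, $\gamma$ and the kernel $\mathcal P$, which is affine in the action. The costs are smooth, with $\mu$-Lipschitz gradients.

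In one *round*, the algorithm submits at every state a proper, lower semicontinuous, $\mu$-strongly convex function $f_s:\mathcal A\to\mathbb R\cup\{+\infty\}$. It receives a minimizer of $c(s,\cdot)+f_s$, together with the value and all derivatives of $c(s,\cdot)$ there. Computation between rounds is unrestricted.

Taking $f_s$ to be the indicator of $\{\pi(s)\}$ evaluates a policy in one round. An exact PMD or PDA update takes one more.

**Theorem 5.3.** *Let $\mu=12K$, $\lambda\ge\mu$, $n\ge1$, $T\ge12$ and $\gamma\in[1/T,1)$. Put $m=\lceil C_1\log(nT)\rceil$ for a sufficiently large absolute constant $C_1$. For every randomized algorithm using fewer than $nT$ rounds, there is an MDP as above with $nm+1$ states and $|V^\pi|\le3/2$ for all $\pi$, on which the following holds. With probability at least $1/2$, the output satisfies*
$$g_\lambda^{\hat\pi}(s)\ge\frac{2^{-15}}{\lambda T}\qquad\text{at more than }m/128\text{ states}.\tag{5.2}$$

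*Proof.* **The instance.** There are $n$ layers of states $(j,l)$, with $1\le j\le n$ and $1\le l\le m$, and an absorbing state of zero cost. Draw independent uniform sign vectors $y^1,\dots,y^n\in\{\pm1\}^m$. For each $s=(j,l)$, also draw independent uniform private keys $z_{s,1},\dots,z_{s,2T}$.

For $j\ge2$, set $z_{s,0}=y^{j-1}$. In layer 1, use the unlocked version. With these keys, define
$$c(s,a)=\tfrac54+F_{L_s}(a),\qquad L_s=\begin{cases}2T,&y_l^j=1,\\T,&y_l^j=-1.\end{cases}$$
From a state in layer $j\ge2$, the process moves to $(j-1,l)$ with probability $(1+a_{0,l})/(2\gamma mT)$ for each $l$. All remaining probability goes to the absorbing state.

We have $|c|\le5/4$ and $\|V^\pi\|_\infty\le5/4+\|V^\pi\|_\infty/T$. Hence $|V^\pi|\le3/2$ and $|V^\pi(s)-c(s,\pi(s))|\le1/8$.

Call $s$ *solved* by $\pi$ if $u_t(\pi(s))\ge1/2$ for $0\le t\le L_s$. A solved state has cost at least $1/4$ if $L_s=T$, and at most $-1/4$ if $L_s=2T$. Thus
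$$y_l^j\,V^\pi(j,l)\le-1/8\qquad\text{whenever }(j,l)\text{ is solved}.\tag{5.3}$$
In this way, the values of one layer reveal the key that opens the next.

**Step 1: if no state of layer $n$ is solved, then (5.2) holds.** Let $j$ be the first layer with more than $m/128$ unsolved states. Let $s$ be one of them, and put $a=\hat\pi(s)$.

If $u_0(a)\ge1/2$, some $1\le t\le L_s$ has $u_{t-1}\ge1/2>u_t$. The move in Lemma 5.1c) leaves the transition unchanged and lowers $Q^{\hat\pi}(s,\cdot)$ by at least $\theta/(4T)$.

Otherwise $j\ge2$, and we move block $0$ toward $y=y^{j-1}$. The cost does not increase. The weights $1-y_la_{0,l}$ lie in $[0,2]$ and have mean $1-u_0>1/2$. At most $m/128$ states in layer $j-1$ are unsolved. By (5.3) and $|V^{\hat\pi}|\le3/2$, the change in $\gamma\mathcal PV^{\hat\pi}(s,\cdot)$ is
$$\frac\theta{2mT}\sum_l(1-y_la_{0,l})\,y_lV^{\hat\pi}(j-1,l)\le\frac\theta{2T}\Big(-\frac1{16}+\frac2{128}\cdot\frac{13}8\Big)\le-\frac\theta{64T}.$$
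In both cases $g_\lambda^{\hat\pi}(s)\ge(\theta/64-2\lambda\theta^2)/T$. Taking $\theta=1/(256\lambda)$ gives (5.2).

**Step 2: layer $n$ remains unsolved.** Write $r=(j-1)T+t$ with $1\le t\le T$. Define a truncated cost $c^r$ that equals $c$ in layers before $j$, equals $5/4+F_t$ in layer $j$, and equals $5/4$ in later layers. Let $c^0=5/4$ in every layer.

Let $\mathcal I_r$ consist of the algorithm's random seed, the vectors $y^1,\dots,y^{j-1}$, all private keys of layers before $j$, and the keys $z_{s,1},\dots,z_{s,t}$ of layer $j$. Let $\mathcal I_0$ consist of the seed alone. Then $\mathcal I_r$ determines $c^r$, and every key outside $\mathcal I_r$ is independent of it.

Consider an auxiliary run in which round $r$ is answered using $c^r$. The queries $f_s$ of that round are determined by $\mathcal I_{r-1}$. So are the points
$$a^-=\arg\min_a\{c^{r-1}(s,a)+f_s(a)\}.$$
The output is determined by $\mathcal I_{nT-1}$.

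Let $E$ be the event that two conditions hold. First, $u_i(a^-)\le1/8$ for every round $r$, state $s$ and key $z_{s,i}$ outside $\mathcal I_{r-1}$. Second, $u_T(\hat\pi(s))\le1/8$ throughout layer $n$. By (5.1) and the choice of $m$,
$$\Pr(E^c)\le3n^2T^2m\,e^{-m/128}\le1/2.$$

On $E$, let $a$ be the point returned at $s$ in round $r=(j-1)T+t$. We claim that $c(s,\cdot)=c^r(s,\cdot)$ near $a$.

- In layers before $j$, this holds by definition.
- In layers after $j$, we have $a=a^-$, and all keys of $s$ lie outside $\mathcal I_{r-1}$. Apply Lemma 5.1b) with $L'=0$.
- In layer $j$, the objectives defining $a$ and $a^-$ are $10K$-strongly convex and differ by a $K/\sqrt T$-Lipschitz function. Hence $\|a-a^-\|\le1/(10\sqrt T)$. It follows that $u_i(a)\le1/8+1/10<1/4$ for all $i\ge t$. Apply Lemma 5.1b) with $L'=t$.

Thus $a$ is a local minimizer of the strongly convex function $c(s,\cdot)+f_s$, and hence its unique minimizer. The returned values and derivatives also agree. By induction, the true and auxiliary runs coincide on $E$, so no state of layer $n$ is solved. Step 1 and averaging over the keys complete the proof. ∎

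**Corollary 5.4.** *Fix $\gamma\in(0,1)$ and $\lambda=2\mu$, and consider the MDPs of this subsection with $|V^\pi|\le3/2$. For sufficiently small $\epsilon$ and $\delta$, the worst-case number of rounds needed to succeed with probability $2/3$ is as follows.*

*a) It is $\Theta(1/(\epsilon\delta))$ for achieving $\rho\{s:g_\lambda^{\hat\pi}(s)>\epsilon\}\le\delta$, where $\rho$ is a given state distribution.*

*b) It is $O(|\mathcal S|/\epsilon)$ and $\Omega\big(|\mathcal S|/(\epsilon\log(|\mathcal S|/\epsilon))\big)$ for achieving $\max_sg_\lambda^{\hat\pi}(s)\le\epsilon$, provided $|\mathcal S|$ exceeds a sufficiently large multiple of $\log(1/\epsilon)$.*

*Proof.* For the upper bounds, run Algorithm 1 with $J=1$ for $k$ steps and choose a random iterate. By (3.1),
$$\mathbb E\,\rho\{g_\lambda^{\hat\pi}>\epsilon\}\le\frac3{\epsilon k},\qquad\mathbb E\max_sg_\lambda^{\hat\pi}(s)\le\frac{3|\mathcal S|}k.$$
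Now apply Markov's inequality.

For the lower bounds, rescale the norm so that $\mu=12K$, and put $T=\lfloor2^{-16}/(\lambda\epsilon)\rfloor$. In a), take $n=\lfloor1/(128\delta)\rfloor$ and let $\rho$ be uniform on the layers. In b), take $n=\lfloor(|\mathcal S|-1)/\lceil C_1\log(|\mathcal S|T)\rceil\rfloor$ and pad the instance with absorbing states. ∎

PMD computes $g_\lambda^{\pi_t}$ during its update, so selecting its best iterate is an algorithm in this model. Fixing $T$ and increasing $n$ therefore shows that the index in [11, Theorem 3.4] cannot be made independent of the state.

## 6. Concluding Remarks

For weakly convex problems, one randomly chosen policy carries an expected local optimality certificate at every state. Stochastic PMD attains this at the optimal rate. PDA attains the same order in $k$, up to logarithms, once it is restarted. Requiring stationarity at all states in the same realization costs a factor nearly linear in the number of states.

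Some questions remain. The exact rate in Theorem 3.1 exceeds the $\Omega(1/k)$ lower bound from Theorem 5.3 by a factor $\log k/(1-\gamma)$, and we do not know whether this factor is necessary. The lower bounds use action spaces of growing dimension. Finally, (3.4) bounds the bias uniformly over states, and it would be useful to replace it by an average under a sampling distribution.
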